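\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{auxlemma}{Lemma}
\renewcommand{\theauxlemma}{S.\arabic{auxlemma}}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\Isc}{\mathcal{I}}
\newcommand{\Fsc}{\mathcal{F}}
\newcommand{\Psc}{\mathcal{P}}
\newcommand{\mhat}{\widehat{m}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf A Short Proof of the Optimal Rates for\\ Adaptive Split Balancing Forests}
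\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Ji and Bradic showed that honest random forests with balanced splitting directions and polynomial fits in the leaves converge at an explicit rate over every H\"older class. For median splits the rate is minimax. We give a short, self-contained proof of this theorem. It is built on one number: the largest gap, over all boxes, between the square roots of the observed and the expected sample counts. Two deterministic lemmas show that this number controls both the diameter of the leaves and the stability of the polynomial fits. The rate then follows because least squares is an orthogonal projection. The proof uses no distribution theory for the splits and no concentration of Gram matrices. It bounds the mean squared error at every point and for any number of trees. It also gives the uniform rate for leaf sizes $k\geq C\log N$, where $k\gg\log^3N$ was required before.
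\end{abstract}

\section{Introduction}\label{sec:intro}

Random forests \cite{breiman} are among the most widely used regression methods. Their convergence rates are difficult to determine, because the partition on which a tree makes its predictions is itself learned from the data.

Let $(\bX_i,Y_i)_{i=1}^N$ be independent copies of $(\bX,Y)$, where $\bX$ is uniform on $[0,1]^d$ and $Y$ is real. The target is $m(\bx):=\E[Y\mid\bX=\bx]$. An estimate $\mhat$ is judged by its integrated mean squared error (IMSE), $\int_{[0,1]^d}(\mhat-m)^2$.

For centered and median forests, which draw the splitting direction at random, the rates of \cite{biau,duroux,klusowski} are slower than minimax when $d>1$. Minimax rates are known for Mondrian and tessellation forests \cite{mourtada,oreilly,cattaneo}, whose partitions ignore the data. Honest forests \cite{wagerathey,friedberg} let the partition depend on all the covariates and on part of the responses; elementary consistency proofs for a version of them are given in \cite{bladt}. For Lipschitz functions, \cite{bettinger,double} derive optimal rates for data-dependent cells under a condition on their shape.

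Zhang, Ji and Bradic \cite{zjb} introduced the adaptive split balancing forest (ASBF). It is an honest forest in which every node is cut along a coordinate that has been used least often, each child keeps a fraction $\alpha\in(0,1/2]$ of its parent's sample, and each leaf holds between $k$ and $2k-1$ points. Its local version fits a polynomial of degree $q$ in each leaf. Their main result, Theorem 3.1 of \cite{zjb}, states that for $m$ in the H\"older class $\mathcal H^{q,\beta}$ and $k\gg\log N$,
\begin{equation}\label{eq:rate}
\int_{[0,1]^d}(\mhat-m)^2=O_p\left(\frac1k+\Big(\frac kN\Big)^{2s\rho/d}\right),
\qquad s:=q+\beta,\quad \rho:=\frac{\log(1-\alpha)}{\log\alpha}.
\end{equation}
Their Theorem 2.2 gives \eqref{eq:rate} for every $k$ when $q=0$ and $m$ is Lipschitz. Their Theorem 3.3 is the counterpart in the supremum norm. We know of no proof of \eqref{eq:rate} other than theirs.

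We prove all three theorems by one argument, which uses no result of \cite{zjb}. Its main ingredient is a scalar $\Delta$ that compares counts with volumes on all boxes at once. Applied to the ancestors of a leaf, $\Delta$ shows that the leaf is small. Applied to the sub-boxes of a leaf, it shows that a polynomial cannot be large on the leaf while being small at the sample points. Table \ref{table:proof} compares the two proofs.

\begin{table}[h!]
\centering\small
\caption{Ingredients and conclusions of the two proofs.}\label{table:proof}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.18\linewidth}p{0.41\linewidth}p{0.31\linewidth}}
\toprule
& Zhang, Ji and Bradic \cite{zjb} & This paper\\
\midrule
Leaf diameter & Products of Beta variables and Gamma function inequalities; a second proof, based on \cite{wagerwalther}, for the uniform bound & One geometric series\\
Stability of the fit & A four-step eigenvalue bound, using the approximating rectangles of \cite{wagerwalther} and covariance matrix concentration & The count of one sub-box, and a crude bound for exceptional trees\\
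Error of the fit & Block matrix inversion and four error terms & One orthogonal projection\\
Type of bound & In probability & In expectation\\
Uniform rate & $k\gg\log^3N$ & $k\geq C\log N$\\
\bottomrule
\end{tabular}
\end{table}

The individual devices have precedents. Uniform comparisons of counts and volumes were applied to forests in \cite{wagerwalther}, and \cite{wagerathey} used them to bound diameters, with a loss in the exponent. The closest antecedent of our diameter bound is Lemma 5 of Bazzani and Dasgupta \cite{bazzani}, who sum a geometric series of splitting errors along the paths of a median $k$-d tree. The square-root form of the binomial tail bound is due to Okamoto \cite{okamoto}. Controlling a polynomial by its values near a maximizer is the norming set method of approximation theory \cite{jetter,wendland}. Combining a norm comparison with the projection property is standard for least squares \cite{cohen}, and so is the use of anti-concentration to control nearly singular designs \cite{mourtadals}. Our contribution is to reduce both halves of \eqref{eq:rate} to $\Delta$, by inequalities that hold however the cut locations are chosen.

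\section{Adaptive Split Balancing Forest}\label{sec:forest}

Fix $w\in(0,1]$ and $\alpha\in(0,1/2]$. Let $n:=\lfloor wN\rfloor\geq2$, and let $1\leq k\leq n$ be an integer. Each tree has an auxiliary random variable $\xi$, independent of the data, which determines a set $\Isc\subseteq\{1,\dots,N\}$ of $n$ indices. A \emph{box} is a product of $d$ subintervals of $[0,1]$, with or without their endpoints. For a box $R$, we write $|R|$ for its volume and $\#R$ for the number of $i\in\Isc$ with $\bX_i\in R$. The letter $C$ denotes constants that may change from line to line. They depend only on $d$, $\alpha$ and the parameters $q,\beta,L_0,M$ of the assumptions below.

\subsection{Properties of the trees}

A tree starts from $[0,1]^d$ and repeatedly partitions a node into two boxes by a cut along one coordinate. We use only three properties of this process.
\begin{itemize}
\item[(H)] \emph{Honesty.} The partition is measurable with respect to $\Fsc:=\sigma\big(\xi,(\bX_i)_{i\leq N},(Y_i)_{i\notin\Isc}\big)$.
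\item[(B)] \emph{Balance.} Every node is cut along a coordinate that has been cut least often on the path from the root to that node.
\item[(R)] \emph{Regularity.} Every child $R'$ of a node $R$ has $\#R'\geq\alpha\#R-1$, and every leaf $L$ has $k\leq\#L<2k$.
\end{itemize}
The trees of ASBF and of local ASBF (Algorithms 1 and 3 of \cite{zjb}) have these properties. Those algorithms require $\#R'\geq\alpha\#R$ and minimize a squared error criterion among the admissible cuts. The criterion plays no role here. We allow one point of slack in (R) so that a node with an odd count can be split when $\alpha=1/2$.

\subsection{Counts and volumes}

Property (R) concerns counts, while the approximation error depends on lengths. We pass from one to the other through the \emph{discrepancy}
\begin{equation}\label{eq:Delta}
\Delta:=\sup_{R\text{ a box}}\left|\sqrt{\#R}-\sqrt{n|R|}\right|.
\end{equation}
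The square root stabilizes the variance of a count, so the same number serves for boxes of all sizes. Chernoff's bound on a grid shows that $\Delta^2$ is at most of order $\log n$; see Lemma \ref{lem:tail} of the Supplement. Since the supremum runs over all boxes, it also covers boxes selected from the data.

\subsection{Theoretical results for the leaves}

Let $h$ be the largest Euclidean diameter of a leaf of the tree.

\begin{lemma}\label{lem:diam}
For every configuration of the covariates and every tree satisfying (B) and (R),
\begin{equation}\label{eq:diam}
h\leq C\left(\frac{k+\Delta^2}{n}\right)^{\rho/d}.
\end{equation}
Consequently, for each $r>0$ there is a constant $C_r=C_r(d,\alpha)$ such that
\begin{equation}\label{eq:diammoment}
\E[h^r]\leq C_r\left(\frac1k+\Big(\frac kn\Big)^{r\rho/d}\right).
\end{equation}
\end{lemma}

This lemma takes the place of Lemmas 2.1 and 3.2 of \cite{zjb}. The term $1/k$ in \eqref{eq:diammoment} is needed only when $k<\log n$. It does not affect the rates, because the variance of a tree has the same order.

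\section{Local Adaptive Split Balancing Forest}\label{sec:local}

\subsection{Polynomial fits in the leaves}

Let $\Psc_q$ be the space of polynomials in $d$ variables of total degree at most $q\geq0$, and let $D$ be its dimension. For a leaf $L$, put
$$\|f\|_L^2:=\frac1{\#L}\sum_{i\in\Isc:\,\bX_i\in L}f(\bX_i)^2.$$
On $L$, the tree estimate $T$ is a polynomial $p\in\Psc_q$ that minimizes $\sum_{i\in\Isc:\,\bX_i\in L}(Y_i-p(\bX_i))^2$. The forest is $\mhat:=B^{-1}\sum_{b=1}^BT_b$. Here each tree satisfies (H), (B) and (R), with its own $\xi$ and $\Isc$. The case $q=0$ is local averaging.

Define the \emph{norming constant} of a tree as the smallest $\kappa\geq1$ such that
\begin{equation}\label{eq:kappa}
\sup_Lp^2\leq\kappa\|p\|_L^2\qquad\text{for all leaves $L$ and all }p\in\Psc_q,
\end{equation}
with $\kappa=\infty$ if there is no such number. If $\kappa<\infty$, the function $T$ is uniquely determined. If $q=0$, then $\kappa=1$.

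\begin{lemma}\label{lem:norming}
There is a constant $\eta=\eta(d,q)\in(0,1]$ such that, for every tree satisfying (R),
$$\Delta^2\leq\eta k/16\quad\text{implies}\quad\kappa\leq16/\eta.$$
\end{lemma}

The reason is that a polynomial stays above half of its maximum modulus on a sub-box filling a fixed fraction of the leaf, and this sub-box must contain a fixed fraction of the leaf's points. The shape of the leaf does not matter.

\subsection{Theoretical results under H\"older smoothness}

\begin{assumption}[Smoothness]\label{cond:holder}
The function $m$ is $q$ times continuously differentiable. For some $\beta\in(0,1]$ and $L_0>0$, each partial derivative $g$ of $m$ of order $q$ satisfies $|g(\bx)-g(\bx')|\leq L_0\|\bx-\bx'\|^\beta$ on $[0,1]^d$.
\end{assumption}

\begin{assumption}[Noise]\label{cond:noise}
The noise $\varepsilon:=Y-m(\bX)$ has conditional variance at most $M$ given $\bX$.
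\end{assumption}

Assumption \ref{cond:holder} holds on the class $\mathcal H^{q,\beta}$. For $q=0$ and $\beta=1$ it is the Lipschitz condition. With $\eta$ from Lemma \ref{lem:norming}, set
\begin{equation}\label{eq:C0}
C_0:=0\quad\text{if }q=0,\qquad C_0:=64(2+d+4qD)/\eta\quad\text{if }q\geq1.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{cond:holder} and \ref{cond:noise}, for every $B\geq1$ and every $k$ with $C_0\log n\leq k\leq n$,
\begin{equation}\label{eq:main}
\sup_{\bx\in[0,1]^d}\E\left[(\mhat(\bx)-m(\bx))^2\right]\leq C\left(\frac1k+\Big(\frac kn\Big)^{2s\rho/d}\right).
\end{equation}
In particular, \eqref{eq:rate} holds as $N\to\infty$, with $B$ allowed to depend on $N$ in any way. For $k\asymp N^{2s\rho/(d+2s\rho)}$, the IMSE is
$$O_p\left(N^{-\frac{2s\rho}{d+2s\rho}}\right)=O_p\left(N^{-\frac{2(q+\beta)\log(1-\alpha)}{d\log\alpha+2(q+\beta)\log(1-\alpha)}}\right).$$
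\end{theorem}

If $k\gg\log N$, then $k\geq C_0\log n$ for large $N$, so Theorem \ref{thm:main} contains Theorem 3.1 of \cite{zjb}. For $q=0$ every $k$ is allowed, so it also contains their Theorem 2.2. When $\alpha=1/2$ we have $\rho=1$, and the bound is the minimax rate $N^{-2s/(d+2s)}$ of Stone \cite{stone}.

\begin{remark}[The number of trees]
For fixed $B$, the statement \eqref{eq:rate} needs only Lemmas \ref{lem:diam}, \ref{lem:norming} and \ref{lem:tail}, since all the trees have $\kappa\leq16/\eta$ with probability tending to one. A very large forest may contain a few trees whose subsamples are badly placed, and their polynomial fits are not truncated. Lemma \ref{lem:rare} shows that these trees are negligible in expectation. This is its only purpose.
\end{remark}

\subsection{Rate in the supremum norm}

The proof of Theorem \ref{thm:main} bounds the error on a whole leaf at once. A maximum over the leaves therefore gives a uniform result.

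\begin{theorem}\label{thm:uniform}
Under Assumption \ref{cond:holder} and the condition $|Y|\leq M$, for every $B\geq1$ and every $k$ with $C_0\log n\leq k\leq n$,
$$\E\left[\sup_{[0,1]^d}(\mhat-m)^2\right]\leq C\left(\frac{\log n}k+\Big(\frac kn\Big)^{2s\rho/d}\right).$$
For $k\asymp N^{2s\rho/(d+2s\rho)}(\log N)^{d/(d+2s\rho)}$, this gives $\sup|\mhat-m|=O_p\big((\log(N)/N)^{s\rho/(d+2s\rho)}\big)$.
\end{theorem}

This contains Theorem 3.3 of \cite{zjb}, which assumes $k\gg\log^3N$.

\section{Discussion}

The rate \eqref{eq:rate} is a property of a single tree, and averaging enters only through convexity. Each of the three properties has a separate role. Balance and regularity make the leaves small, the minimum leaf size makes the fits stable, and honesty keeps the noise centered given the partition.

As in \cite{zjb}, the covariates are uniform. We use this in Lemma \ref{lem:diam} to turn ratios of probabilities into ratios of side lengths. Bounds on a general density would, by themselves, cost a constant factor at every cut in this argument. We do not address the sharpness of the exponent for $\alpha<1/2$, the sparse variants in \cite{zjb}, which need not satisfy (B), or the application there to treatment effects.

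\clearpage
\appendix
\begin{center}
\textbf{SUPPLEMENTARY MATERIALS}
\end{center}

\paragraph*{Notation}
All lemmas concern one tree. Since $\xi$ is independent of the data and no constant depends on it, we condition on $\xi$ and treat $\Isc$ as fixed. We write $\varepsilon_i:=Y_i-m(\bX_i)$ and $\|\cdot\|$ for the Euclidean norm.

\section{Auxiliary lemmas}

\begin{auxlemma}\label{lem:tail}
For all $u\geq0$, we have $\P(\Delta^2>u)\leq6(2dn)^{2d}e^{-u/2}$. In particular, $\E[\Delta^{2r}]\leq C_r(\log n)^r$ for every $r>0$.
\end{auxlemma}

\begin{auxlemma}\label{lem:rare}
If (R) holds and $k\geq C_0\log n$, then $\E[\kappa\,\ind\{\kappa>16/\eta\}]\leq C/n$.
\end{auxlemma}

Both are proved in Section \ref{sec:auxproofs}.

\section{Proof of the diameter bound}

\begin{proof}[Proof of Lemma \ref{lem:diam}]
Let $[0,1]^d=R_0\supseteq R_1\supseteq\cdots$ be the path to a leaf $L$. By (R), applied to both children, $\alpha\#R_{t-1}-1\leq\#R_t\leq(1-\alpha)\#R_{t-1}+1$. We absorb the rounding by setting $u_t:=\#R_t-1/\alpha$. Then
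\begin{equation}\label{eq:counts}
u_t\leq(1-\alpha)u_{t-1},\qquad \#R_t+2\geq\alpha(\#R_{t-1}+2).
\end{equation}
Put $a:=\Delta+\alpha^{-1/2}$ and $K:=2k+4a^2$, so that $2+1/\alpha\leq K\leq C(k+\Delta^2)$. If $u_0<K$, then $n<2K$ and \eqref{eq:diam} follows from $h\leq\sqrt d$. Otherwise let $\tau$ be the last index with $u_\tau\geq K$. The node $R_\tau$ is not a leaf, because $K\geq2k$. Hence \eqref{eq:counts} gives
\begin{equation}\label{eq:depth}
\alpha^{\tau+1}n\leq\#R_{\tau+1}+2\leq2K.
\end{equation}

For $t\leq\tau$, we have $|\sqrt{n|R_t|}-\sqrt{u_t}|\leq a$ by \eqref{eq:Delta}, and $u_t\geq4a^2(1-\alpha)^{t-\tau}$ by \eqref{eq:counts}. Thus $\sqrt{n|R_t|/u_t}$ is within $\frac12(1-\alpha)^{(\tau-t)/2}$ of $1$. Write $n|R_t|=u_te^{\delta_t}$. Since $|\log(1+y)|\leq2|y|$ for $|y|\leq1/2$,
$$\sum_{t=0}^\tau|\delta_t|\leq2\sum_{j\geq0}(1-\alpha)^{j/2}\leq\frac4\alpha.$$

For $1\leq t\leq\tau$, the $t$-th cut changes one side of the node, and multiplies its length by
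$$\frac{|R_t|}{|R_{t-1}|}\leq(1-\alpha)e^{\delta_t-\delta_{t-1}}.$$
By (B), each side receives at least $\lfloor\tau/d\rfloor\geq(\tau+1)/d-1$ of these cuts. Using $1-\alpha=\alpha^\rho$ and \eqref{eq:depth}, every side of $R_\tau$ has length at most
$$e^{8/\alpha}(1-\alpha)^{(\tau+1)/d-1}\leq2e^{8/\alpha}(2K/n)^{\rho/d}.$$
As $L\subseteq R_\tau$, this proves \eqref{eq:diam}.

Lemma \ref{lem:tail} now gives $\E[h^r]\leq C_r((k+\log n)/n)^{r\rho/d}$. If $k\geq\log n$, this is at most $C_r(k/n)^{r\rho/d}$. If $k<\log n$, it is at most $C_r/\log n\leq C_r/k$.
\end{proof}

\section{Proofs of the results for the local forests}

\begin{proof}[Proof of Lemma \ref{lem:norming}]
Since $\Psc_q$ is finite-dimensional, there is $A=A(d,q)\geq1$ such that $\sum_j|\partial_jp|\leq A\sup_{[0,1]^d}|p|$ on $[0,1]^d$ for all $p\in\Psc_q$. So $|p|$ is at least half of its maximum on any subcube of side $1/(2A)$ that contains a maximizer. Let $\eta:=(2A)^{-d}$, and suppose that $\Delta^2\leq\eta k/16$.

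Take a leaf $L$ and $p\in\Psc_q$. The leaf has positive volume, because $\Delta<\sqrt k$. The space $\Psc_q$ is invariant under translation and rescaling of the coordinates. Hence there is an open box $Q\subseteq L$ with $|Q|=\eta|L|$ on which $|p|\geq\frac12\sup_L|p|$. Applying \eqref{eq:Delta} to $Q$ and then to $L$,
$$\sqrt{\#Q}\geq\sqrt{\eta n|L|}-\Delta\geq\sqrt{\eta\#L}-2\Delta\geq\tfrac12\sqrt{\eta\#L}.$$
Therefore $\|p\|_L^2\geq\frac{\#Q}{4\#L}\sup_Lp^2\geq\frac\eta{16}\sup_Lp^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $(\mhat-m)^2\leq B^{-1}\sum_b(T_b-m)^2$, it suffices to treat one tree $T$. Split according to whether $\kappa\leq16/\eta$, and use $h\leq\sqrt d$. Then Lemmas \ref{lem:diam} and \ref{lem:rare} give
\begin{equation}\label{eq:moments}
\E[\kappa]\leq C,\qquad \E[\kappa h^{2s}]\leq\frac{16}\eta\E[h^{2s}]+\frac Cn\leq C\left(\frac1k+\Big(\frac kn\Big)^{2s\rho/d}\right).
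\end{equation}
In particular, $\kappa$ is almost surely finite.

Fix a leaf $L$, and consider vectors indexed by $\{i\in\Isc:\bX_i\in L\}$. Let $\Pi_L$ be the orthogonal projection onto the space $\{(p(\bX_i))_i:p\in\Psc_q\}$, whose dimension is at most $D$. Put $W_L:=\|\Pi_L(\varepsilon_i)_i\|^2$. Let $p$ be the Taylor polynomial of degree $q$ of $m$ at a point of $L$. By Assumption \ref{cond:holder}, $\sup_L|m-p|\leq Ch^s$.

On $L$, the function $T-p$ is a polynomial in $\Psc_q$. Its values at the sample points form the vector
$$\Pi_L\big(Y_i-p(\bX_i)\big)_i=\Pi_L\big(m(\bX_i)-p(\bX_i)\big)_i+\Pi_L(\varepsilon_i)_i.$$
An orthogonal projection does not increase the norm, so $\|T-p\|_L^2\leq Ch^{2s}+2W_L/k$. By \eqref{eq:kappa} and $\kappa\geq1$,
\begin{equation}\label{eq:leaf}
\sup_L(T-m)^2\leq C\kappa\left(h^{2s}+\frac{W_L}k\right).
\end{equation}

By (H), the leaves, the projections, $h$ and $\kappa$ are $\Fsc$-measurable. Given $\Fsc$, the variables $(\varepsilon_i)_{i\in\Isc}$ are independent and centered, with variances at most $M$. For the leaf $L$ containing a given point $\bx$, it follows that $\E[W_L\mid\Fsc]\leq M\operatorname{tr}\Pi_L\leq MD$. Hence
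$$\E\left[(T(\bx)-m(\bx))^2\mid\Fsc\right]\leq C\kappa\left(h^{2s}+\frac1k\right).$$
Taking expectations and using \eqref{eq:moments} proves \eqref{eq:main}. The statements about the IMSE follow from Fubini's theorem, Markov's inequality and $n\asymp N$.
\end{proof}

\section{Proof of the uniform result}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Again it suffices to treat one tree. Condition on $\Fsc$, and choose an orthonormal basis of the range of each $\Pi_L$. These bases have at most $n$ vectors in total. Each $W_L$ is a sum of at most $D$ terms $(\sum_ie_i\varepsilon_i)^2$, where $e$ is one of these unit vectors. The $\varepsilon_i$ are independent and centered, and each lies in an interval of length $2M$. So Hoeffding's inequality \cite{hoeffding} gives
$$\P\Big(\big(\textstyle\sum_ie_i\varepsilon_i\big)^2>u\Bigm|\Fsc\Big)\leq2e^{-u/(2M^2)}.$$
A union bound and integration over $u$ yield $\E[\max_LW_L\mid\Fsc]\leq2DM^2(1+\log(2n))$. Now take the maximum over $L$ in \eqref{eq:leaf}, take expectations, and apply \eqref{eq:moments}. The last assertion follows from Markov's inequality.
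\end{proof}

\section{Proofs of the auxiliary lemmas}\label{sec:auxproofs}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
A binomial variable $Z$ with mean $\mu>0$ has $\E[e^{\lambda Z}]\leq\exp(\mu(e^\lambda-1))$ for all real $\lambda$. Take $e^\lambda=z/\mu$. By Markov's inequality, both $\P(Z\geq z)$ for $z\geq\mu$ and $\P(Z\leq z)$ for $0<z\leq\mu$ are at most
$$\exp\big(z-\mu-z\log(z/\mu)\big)\leq\exp\big(-(\sqrt z-\sqrt\mu)^2\big),$$
where we used $\log(z/\mu)\geq2(1-\sqrt{\mu/z})$. Thus $\P(|\sqrt Z-\sqrt\mu|>v)\leq2e^{-v^2}$ for $v\geq0$.

Partition $[0,1]^d$ into a grid of cubes of side $1/(2dn)$. At most $(2dn)^{2d}$ nonempty boxes are unions of grid cubes. Outside an event of probability at most $2(2dn)^{2d}e^{-v^2}$, all of them satisfy $|\sqrt{\#R}-\sqrt{n|R|}|\leq v$, and so does the empty box.

For any box $R$, let $R^-$ be the union of the grid cubes contained in $R$, and $R^+$ the union of those that meet $R$. Both are boxes. Their difference is covered by $2d$ slabs of width $1/(2dn)$, so $n|R^+|-n|R^-|\leq1$. Outside the same event,
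$$\sqrt{n|R|}-1-v\leq\sqrt{\#R^-}\leq\sqrt{\#R}\leq\sqrt{\#R^+}\leq\sqrt{n|R|}+1+v,$$
and hence $\Delta^2\leq2+2v^2$. For $u\geq2$, the tail bound follows by taking $v^2=u/2-1$. For $u<2$ it is trivial. The tail bound says that $\Delta^2$ is stochastically smaller than $C\log n$ plus an exponential variable of mean $2$, which gives the moments.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rare}]
If $q=0$, then $\kappa=1$ and there is nothing to prove. Let $q\geq1$. By Lemmas \ref{lem:norming} and \ref{lem:tail} and the choice \eqref{eq:C0},
$$\P(\kappa>16/\eta)\leq Cn^{2d}e^{-\eta k/32}\leq Cn^{-4-8qD}.$$
By the Cauchy--Schwarz inequality, the crude bound $\E[\kappa^2]\leq Cn^{2+8qD}$ is therefore enough.

Let $\bG(\bz)\in[0,1]^D$ list the monomials of degree at most $q$ at $\bz\in[0,1]^d$, and let $V:=\det(\bG(\bz_1),\dots,\bG(\bz_D))$. Since the monomials are linearly independent, $V$ is a nonzero polynomial. Its degree in each of its $dD$ scalar variables is at most $q$. If $\bz_1,\dots,\bz_D$ are points of the sample $\Isc$ in a leaf $L$, then Cramer's rule gives
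$$\sup_Lp^2\leq CV^{-2}\max_jp(\bz_j)^2\leq CnV^{-2}\|p\|_L^2\qquad\text{for all }p\in\Psc_q.$$
As $k\geq C_0\log2\geq8qD$, every leaf contains $8q$ disjoint groups of $D$ such points. Taking the geometric mean of the $8q$ resulting bounds, we obtain
$$\kappa^2\leq Cn^2\sum_{S_1,\dots,S_{8q}}\ \prod_{l=1}^{8q}\big|V\big((\bX_i)_{i\in S_l}\big)\big|^{-1/(2q)}.$$
Here the sum runs over all sequences of $8q$ disjoint $D$-element subsets of $\Isc$. It has at most $n^{8qD}$ terms, and the factors within each term are independent.

It remains to see that $|V|^{-1/(2q)}$ is integrable over the unit cube. This holds for every nonzero polynomial of degree at most $q$ in each variable, by induction on the number of variables. For constants it is clear. Otherwise, factor the polynomial in its first variable $y$ as $c\prod_{j=1}^e(y-\zeta_j)$. Here $e\leq q$, the roots $\zeta_j$ are complex, and the leading coefficient $c$ is a nonzero polynomial in the other variables. For every $\zeta\in\mathbb C$ we have $\int_0^1|y-\zeta|^{-1/2}\,dy\leq3$. So, wherever $c\neq0$, H\"older's inequality gives
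$$\int_0^1|V|^{-1/(2q)}\,dy\leq3|c|^{-1/(2q)}.$$
The induction hypothesis, applied to $c$, completes the proof.
\end{proof}

\end{document}
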